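# Long-Window Persistence Diagrams of Hyperbolic Signals: Periodicity and Entropy via Time-delay Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A long-lived loop in the time-delay embedding of a signal is commonly read as evidence of periodicity, but chaotic signals produce loops too. We determine the limit of the Čech persistence diagrams of the $N$-dimensional delay embedding, rescaled by $N^{-1/2}$, for systems whose orbit segments can be glued whenever they agree on an isometric "clock". This class contains almost periodic signals and all hyperbolic basic sets. The limit exists in all degrees and is the diagram of a filtration on the clock. For a basic set of a flow, the limit is empty if the flow is mixing. Otherwise, provided the signal determines its phase, the limit has exactly one bar born at zero, and that bar is a loop.

For a mixing basic set of a diffeomorphism and a Hölder observable, the unscaled bars have bounded length as $N$ grows. For a generic smooth observable that separates the orbits of an infinite such set, the number of bars of degree one or two longer than a small $\varepsilon$ is $e^{Nh_{\rm top}}$ up to a polynomial factor. The diagrams therefore determine the topological entropy. We draw consequences for inference from independent, noiseless windows of logarithmic length.

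**Keywords and phrases** Time-delay Embedding, Persistence Diagram, Periodicity, Specification, Topological Entropy

## 1 Introduction

Deciding whether a time series repeats itself is one of the oldest tasks of data analysis. The decision is delicate when the alternative is deterministic chaos, because a chaotic signal oscillates and returns close to its past values without having a period.

Topological Data Analysis treats the question geometrically. One cuts the signal into windows and computes the persistent homology of the resulting cloud. Perea and Harer [16] proved that the diagrams of a periodic signal converge as the dimension grows. Gakhar and Perea [10] bounded the persistence of the tori produced by quasiperiodic signals.

Park, An, Kim and Kim [15] turned this pipeline into a periodicity test. They equip the diagram with the subsampling bound of [9] and follow it to infinite dimension. They also show that small offsets of the cloud are circles for periodic signals and contractible for non-periodic ones. Their non-periodic signals, however, are those whose value and derivative never nearly recur together, which excludes recurrent signals observed for a long time. They ask for weaker hypotheses, and for a theory of quasiperiodic and almost periodic signals.

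For chaotic signals, the dichotomy between circles and contractible sets fails. By Takens' theorem [17], the cloud is generically a copy of the attractor, which may have many loops. Arnold's cat map and an irrational translation of the torus even give homeomorphic clouds. Persistence-based indicators of chaos have been proposed [12, 14], and long windows are known to distort a reconstruction [6]. We know of no theorem that describes the diagrams of such signals as the window grows.

**Our contribution** We show that the dichotomy returns in long windows, as a statement about the lengths of bars.

- Under a gluing hypothesis, the diagrams divided by $\sqrt N$ converge, uniformly over all degrees, to those of a filtration on the almost periodic factor of the system (Theorem 5). If this factor is a manifold and can be read from the signal, the limiting bars born at zero give its Betti numbers (Theorem 6).
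- Consequently, on a basic set of a hyperbolic flow observed through an injective delay map, bars of length comparable to $\sqrt N$ occur if and only if the flow has an exactly periodic factor (Corollary 9).
- On an infinite mixing basic set of a diffeomorphism, the bars have bounded length. For generic separating observables, their number grows at exactly the rate of the topological entropy (Theorem 8).

Several ideas come from elsewhere. The bound on lengths in Theorem 8 extends the coordinate-by-coordinate contraction that Adams and Virk [1, Proposition 3.3] use for hypercubes. Comparing entropy with the growth of a barcode is due to Çineli, Ginzburg and Gürel [8], in Floer theory. The proof of Theorem 5 uses time-sharing, as in the Lyapunov and Shapley–Folkman theorems. The genericity argument follows Mazur's differentiability theorem and Mañé's treatment of minimizing measures [13].

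## 2 Preliminaries

This section fixes notation and states the known results that we use.

### 2.1 Time-delay Embedding

Let $(X,d)$ be a compact metric space, $T:X\to X$ a continuous surjection, and $f:X\to\mathbb R$ a continuous observable. Put
$$SW_N(x)=\big(f(x),f(Tx),\dots,f(T^{N-1}x)\big),\qquad M_N=SW_N(X)\subset\mathbb R^N .$$
For a flow $\varphi^t$ and a delay $\tau>0$ we take $T=\varphi^\tau$. If the flow orbit of $x$ is dense, then $M_N$ is the closure of the sliding window cloud of the signal $t\mapsto f(\varphi^tx)$.

We keep $\tau$ fixed as $N\to\infty$, whereas [15, 16] shrink it so that the window spans one period. For a periodic signal and a delay incommensurable with its period, both limits give the mean-square distance over a period.

### 2.2 Persistence Diagrams and Stability

Homology is reduced, with coefficients in any field. For compact $A\subset\mathbb R^N$, let $\mathcal P_k(A)$ be the degree $k$ diagram of the offsets $A^r=\{z:\operatorname{dist}(z,A)<r\}$, that is, the Čech diagram. We call its points $(r,r')$ bars. Write $\operatorname{pers}(A)$ for the supremum of the lengths of bars over all degrees, and $\nu_k(A,\varepsilon)$ for the number of degree $k$ bars longer than $\varepsilon$.

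We use the following facts from [7].

- The offset modules are q-tame: the maps between different radii have finite rank.
- For a q-tame module, the rank from $s$ to $t>s$ lies between $\#\{r<s,\ r'>t\}$ and $\#\{r\le s,\ r'\ge t\}$.
- If two q-tame modules are $\eta$-interleaved, their diagrams have bottleneck distance $d_B\le\eta$. In particular, $d_B(\mathcal P_k(A),\mathcal P_k(A'))\le d_H(A,A')$.

We also use the nerve theorem for good open covers, in the form that is natural under inclusions [2].

### 2.3 Hyperbolic Sets

A map has *specification* if for each $\delta>0$ there is $\ell$ with the following property: any finite family of orbit segments, placed on time intervals at least $\ell$ apart, is followed within $\delta$ by a single orbit.

A *basic set* is a compact, transitive, locally maximal hyperbolic set of a diffeomorphism or smooth flow on a closed manifold. For flows we exclude fixed points. On a mixing basic set of a diffeomorphism, the following hold for a sufficiently small $\delta_0>0$ ([11, Proposition 6.4.16 and Chapter 18] and [5]).

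**(H1)** There are $C_0\ge1$ and $\lambda<1$ such that, if $d_i=d(T^ix,T^iy)\le\delta_0$ for $a\le i\le a'$, then $d_i\le C_0\lambda^{\min(i-a,\,a'-i)}\max(d_a,d_{a'})$. In particular, two orbits that stay $\delta_0$-close at all times coincide.

**(H2)** For each $\delta$ there is $\delta'$ such that every $\delta'$-pseudo-orbit in $X$ is followed within $\delta$ by an orbit in $X$.

**(H3)** $T$ has specification.

**(H4)** For $\delta\le3\delta_0$, the largest cardinality of an $(n,\delta)$-separated set is $e^{nh_{\rm top}}$, up to a factor bounded above and below independently of $n$.

A general basic set of a diffeomorphism consists of $p$ disjoint compact pieces, permuted cyclically, on each of which $T^p$ is mixing.

For a basic set of a flow there are two cases ([4] and [11, §18.3]). Either the flow is topologically mixing, and then every $\varphi^\tau$ has specification. Or the flow is the suspension, with constant return time $\Xi$, of a homeomorphism with specification. A closed orbit belongs to the second case.

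## 3 Assumptions and Statistical Models

We first separate the rigid part of a system from the rest.

► **Definition 1.** *A* clock *is a compact metric space $G$, with an isometry $R$ of $G$ and a continuous surjection $\pi:X\to G$ such that $\pi T=R\pi$. We call $\pi(x)$ the* phase *of $x$. The phase is* observable *if $\pi x=\pi y$ whenever $f(T^ix)=f(T^iy)$ for all $i\ge0$.*

The phase is observable whenever some $SW_m$ is injective. Our first assumption says that the phase is the only obstruction to joining orbit segments.

► **Assumption 1.** *There is a clock with the following property. For every $\varepsilon>0$ there are $\delta>0$ and $L_0$ such that, whenever $L\ge L_0$, $g\in G$, and $x_0,\dots,x_{J-1}\in X$ satisfy $d(\pi x_j,R^{jL}g)<\delta$, some $x\in\pi^{-1}(g)$ satisfies*
$$\frac1L\sum_{i<L}d(T^{jL+i}x,T^ix_j)<\varepsilon\qquad(0\le j<J).$$

► **Proposition 2.** *Assumption 1 holds in the following cases.*

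1. *$T$ is an isometry, with $G=X$.*
2. *$T$ has specification, with $G$ a point.*
3. *$X$ is a basic set of a flow and $T=\varphi^\tau$. Here $G$ is a point if the flow is mixing, and $G=\mathbb R/\Xi\mathbb Z$ otherwise.*
4. *$X$ is a basic set of a diffeomorphism, with $G=\mathbb Z/p\mathbb Z$.*
5. *The system is a product of two systems that satisfy it, with the product clock.*

Case 1 covers all continuous periodic, quasiperiodic and Bohr almost periodic signals. Case 2 includes all mixing interval maps [3].

To count bars we need hyperbolicity.

► **Assumption 2.** *$X$ is an infinite mixing basic set of a diffeomorphism $T$. The observable $f$ is Hölder and* separating*: if $f(T^ix)=f(T^iy)$ for all $i\in\mathbb Z$, then $x=y$.*

► **Definition 3.** *Let $D(x,y)^2=\sum_{i\in\mathbb Z}(f(T^ix)-f(T^iy))^2\in[0,\infty]$. A* closest pair *is a minimizer of $D$ among pairs $x\ne y$. We call $f$* nondegenerate *if the set of closest pairs has an isolated point.*

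► **Proposition 4.** *Let $X$ be as in Assumption 2, and let $1\le r<\infty$. Among the $C^r$ functions on the ambient manifold, the separating observables form an open set, and the nondegenerate ones are residual in that set.*

This open set contains every $f$ for which some $SW_m$ is injective on $X$.

Sampling enters only in Section 5. As in [15], windows are drawn independently and observed exactly.

► **Assumption 3.** *$T$ and $f$ are Lipschitz. We observe $X_N=\{SW_N(x_1),\dots,SW_N(x_n)\}$, where the $x_j$ are independent with law $\mu$. There are $c>0$ and $a\ge1$ with $\mu(B(x,r))\ge cr^a$ for all $x\in X$ and $0<r\le1$.*

## 4 Persistence Diagrams of Long Windows

### 4.1 Convergence of Persistence Diagrams

For a finite set $\sigma\subset G$, let $\operatorname{rad}_N(\sigma)$ be the least radius of a closed ball in $\mathbb R^N$ that contains a window of each phase in $\sigma$:
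$$\operatorname{rad}_N(\sigma)=\min_{z\in\mathbb R^N}\ \max_{g\in\sigma}\ \min_{x\in\pi^{-1}(g)}|z-SW_N(x)| .$$

► **Theorem 5.** *Under Assumption 1, let $f$ be continuous. Then $\operatorname{rad}(\sigma)=\lim_N\operatorname{rad}_N(\sigma)/\sqrt N$ exists for every $\sigma$. The simplicial complexes $\mathcal C(r)=\{\sigma:\operatorname{rad}(\sigma)<r\}$ have q-tame homology, and their diagrams $\mathcal P_k^\infty$ satisfy*
$$\lim_{N\to\infty}\ \sup_{k\ge0}\ d_B\Big(\mathcal P_k\big(M_N/\sqrt N\big),\ \mathcal P_k^\infty\Big)=0 .$$

Thus each fibre $\pi^{-1}(g)$ acts as a single vertex in the limit, whatever its topology. The next theorem identifies what remains at the smallest scale.

► **Theorem 6.** *Suppose Assumption 1 holds. If $G$ is a point, then every $\mathcal P_k^\infty$ is empty. If $G$ is a closed smooth manifold, possibly disconnected, and the phase is observable, then $\mathcal P^\infty_k$ has exactly $\dim\tilde H_k(G)$ bars born at zero.*

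► **Remark 7.** A gluing hypothesis is needed. Let $T(\theta,\omega)=(\theta+\omega,\omega+\alpha)$ on the 2-torus, with $\alpha$ irrational, and let $f=\cos2\pi\theta$. The signal is a sampled quadratic chirp, and the largest clock is a circle. Nevertheless, for some $t>0$ and all large $N$, the diagram $\mathcal P_1(M_N)$ has two bars born at zero of length at least $t\sqrt N$. See Appendix B.3.

### 4.2 Number of Bars and Topological Entropy

The limit above discards the chaotic part of the dynamics. That part is recorded in the bars of bounded length.

► **Theorem 8.** *Suppose Assumption 2 holds.*

1. *There is $C$ such that every bar $(r,r')$ of $M_N$, for every $N$ and every degree, has $r'^2-r^2\le C$. In particular, $\operatorname{pers}(M_N)\le\sqrt C$. This part does not require $f$ to be separating.*
2. *For every $k$ and $\varepsilon>0$ there is $A$ such that $\nu_k(M_N,\varepsilon)\le N^Ae^{Nh_{\rm top}}$ for all $N\ge2$.*
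3. *If $f$ is nondegenerate, there are $\varepsilon_0,c_0>0$ such that $\nu_1(M_N,\varepsilon_0)+\nu_2(M_N,\varepsilon_0)\ge c_0e^{Nh_{\rm top}}$ for all large $N$.*

*Hence, for nondegenerate $f$ and every $0<\varepsilon\le\varepsilon_0$,*
$$\lim_{N\to\infty}\frac1N\log\big(\nu_1(M_N,\varepsilon)+\nu_2(M_N,\varepsilon)\big)=h_{\rm top}.$$

The lower bound comes from squares. At each end of a window, an orbit may follow either member of a closest pair. The four choices span a square, and there is one square for each itinerary between the two ends. We show that these squares are homologically independent, even when $X$ is connected.

## 5 Periodicity Detection

Theorems 5 and 6 tell us what a long bar means for a hyperbolic flow.

► **Corollary 9.** *Let $X$ be a basic set of a flow, let $\tau>0$, and let $f$ be continuous. Then $p_\infty=\lim_N\operatorname{pers}(M_N)/\sqrt N$ exists.*

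1. *If the flow is mixing, then $p_\infty=0$.*
2. *Otherwise there is a phase $\pi:X\to\mathbb R/\Xi\mathbb Z$ with $\pi(\varphi^tx)=\pi(x)+t$. If this phase is observable, then $p_\infty>0$. The limit then has exactly one bar born at zero, and it has degree one.*

We now pass to samples. Fix $\alpha\in(0,1)$. As in [9, 15], let $c_\alpha$ be twice the upper $\alpha$-quantile of the Hausdorff distance between $X_N$ and its subsamples of size $b$. We take $b=\lfloor n^{1/(4a)}\rfloor$.

► **Proposition 10.** *Under Assumption 3 there is $\kappa>0$ such that, if $N\le\kappa\log n$, then $d_H(X_N,M_N)\to0$ and $c_\alpha\to0$ in probability. If $f(X)$ contains a nontrivial interval, then also*
$$P\Big(\sup_k d_B\big(\mathcal P_k(X_N),\mathcal P_k(M_N)\big)\le c_\alpha\Big)\to1 .$$

► **Corollary 11.** *Suppose Assumption 3 holds, $N\to\infty$ and $N\le\kappa\log n$.*

1. *In the setting of Corollary 9, fix $t>0$ and declare a periodic factor when $\operatorname{pers}(X_N)>2c_\alpha+t\sqrt N$. The probability of doing so tends to $0$ for each mixing flow, and to $1$ whenever $p_\infty>t$.*
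2. *Under Assumption 2, with $f$ nondegenerate and $0<\varepsilon<\varepsilon_0$, the statistic $N^{-1}\log(\nu_1(X_N,\varepsilon)+\nu_2(X_N,\varepsilon))$ converges in probability to $h_{\rm top}$.*

## 6 Concluding Remarks

For the systems considered here, the barcode of a long window has two scales. Bars of length comparable to $\sqrt N$ come from an almost periodic factor. For a mixing hyperbolic diffeomorphism with a generic separating observable, bars of bounded length count the entropy. Periodicity is therefore indicated by the growth of a loop with the window, and a loop at one window length does not establish it.

**Future Work:** We have treated only the Čech filtration. We have not proved the entropy formula for flows or for nonuniformly hyperbolic systems. The statistical statements are asymptotic for each fixed system and assume exact observations. Remark 7 suggests that polynomial phases need a limit theory of their own.

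## A Proofs for Section 3

### A.1 Proof of Proposition 2

In case 1, take $x=g$ and $\delta=\varepsilon$. In case 2, follow the first $L-\ell$ points of each segment within $\varepsilon/2$. The other points contribute at most $\ell\operatorname{diam}(X)/L$ to the average. This also settles mixing flows.

Consider next a suspension with return time $\Xi$. Move each $x_j$ along the flow, for a time less than $\delta$, so that its phase is exactly $R^{jL}g$. Since the flow commutes with $T$, this moves its whole $T$-orbit by a uniformly small amount.

The $J$ blocks now prescribe consecutive orbit segments of the base map. Shorten each by a bounded number of iterates, and apply specification in the base. The resulting point of phase $g$ follows each block within $\varepsilon/2$, except at a number of times bounded independently of $L$. This proves case 3.

The same argument with $\mathbb Z/p\mathbb Z$ in place of the circle proves case 4. In case 5, glue in each factor separately. ◀

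### A.2 Two Estimates

Work under Assumption 2. Write $\hat x=(f(T^ix))_{i\in\mathbb Z}$. Let $|\cdot|_I$ be the Euclidean norm over a set $I$ of times, and abbreviate $|\cdot|_{[-L,L]}$ to $|\cdot|_L$.

**(E1)** If $d(T^ix,T^iy)\le\delta\le\delta_0$ on an interval $I$, then
$$\sum_{i\in I}|\hat x_i-\hat y_i|\le\omega(\delta):=C_1\|f\|_{C^\theta}\,\delta^\theta,$$
where $\theta$ is the Hölder exponent of $f$. This follows by summing (H1).

**(E2)** For each $\delta>0$ there are $m$ and $c>0$ such that $|\hat x-\hat y|_m^2<c$ implies $d(x,y)\le\delta$. This follows from separation and the compactness of $\{d\ge\delta\}$. Consequently, if $|\hat x-\hat y|_I\le r$ on an interval $I$, then the two orbits are $\delta$-close at all but at most $2m+(2m+1)r^2/c$ times in $I$.

► **Lemma 12.** *Closest pairs exist, and their distance $2\rho$ satisfies $0<\rho<\infty$.*

**Proof.** The function $D$ is lower semicontinuous and invariant under $T\times T$. By (H1), every pair $x\ne y$ has an iterate in the compact set $\{d\ge\delta_0\}$. So the minimum is attained, and it is positive because $f$ is separating.

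Choose $x,x'$ with $d(x,x')>\delta_0$. By (H3) and compactness, some $y$ is within $\delta_0/2$ of $x'$ and follows $x$ within $\delta_0/2$ at all times $|i|\ge\ell$. Then $y\ne x$, and $D(x,y)<\infty$ by (E1). ◀

### A.3 Proof of Proposition 4

Let $f_0$ be separating. For all $f$ in a small ball $V$ around $f_0$, estimate (E2) for $\delta_0$ holds with the same $m$ and with $c/2$. By (H1), all these $f$ are separating. Since $C^r$ is separable, it suffices to show that nondegeneracy is residual in $V$.

The pair constructed in Lemma 12 bounds $\rho$ uniformly on $V$. By (E2), there is $B$ such that all closest pairs of all $f\in V$ belong to the set $\Pi$ of pairs $x\ne y$ whose orbits are $\delta_0$-close at all but at most $B$ times. By (E1), there is $C_2$ with
$$\sum_i|g(T^ix)-g(T^iy)|\le C_2\|g\|_{C^r}\qquad\text{for all }(x,y)\in\Pi,\ g\in C^r .$$

Write $q_{x,y}(f)$ for $D(x,y)^2$ as a function of $f$, and put $E=\inf_\Pi q_{x,y}$. Then $E=4\rho^2$ on $V$. The $q_{x,y}$ are nonnegative quadratic forms bounded by $C_2^2\|\cdot\|^2$. Hence $E$ is continuous, and $t\mapsto E(f+tg)-C_2^2\|g\|^2t^2$ is concave. The jump of its derivative at $0$ is
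$$j_g(f)=\inf_{t>0}\frac{2E(f)-E(f+tg)-E(f-tg)+2C_2^2\|g\|^2t^2}{t}.$$

This function of $f$ is upper semicontinuous. So $\{j_g\ge1/k\}$ is closed. It meets each line parallel to $g$ in a countable set, so it is nowhere dense. Thus, for a residual set of $f\in V$, the function $E$ has a two-sided derivative at $f$ in every direction $g$ of a countable dense set.

Fix such an $f$. For a closest pair $(x,y)$, define the finite signed measure
$$\xi_{x,y}=\sum_i(\hat x_i-\hat y_i)(\delta_{T^ix}-\delta_{T^iy}).$$
We have $q_{x,y}\ge E$, with equality at $f$. So the derivative of $E$ in direction $g$ equals $2\int g\,d\xi_{x,y}$, and all closest pairs give the same measure $\xi$.

Since $\int f\,d\xi=4\rho^2>0$, the purely atomic measure $\xi$ has an atom. Every closest pair has a member on the orbit of this atom.

For a given $x$, only countably many $y$ have $D(x,y)<\infty$. Indeed, by (E2) such a $y$ is $\delta_0/2$-close to $x$ at all but finitely many times. Fix a finite cover of $X$ by sets of diameter at most $\delta_0$. By (H1), $y$ is determined by the exceptional times together with a member of the cover containing $T^iy$ at each of them.

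The set of closest pairs is therefore countable. It is the compact set $\{D\le2\rho\}$ minus the diagonal, so it is locally compact. By Baire's theorem it has an isolated point. ◀

## B Proofs for Section 4.1

### B.1 Proof of Theorem 5

After an affine change, assume $0\le f\le1$. Put $Q_N=[0,1]^N$ and $F_N=\operatorname{dist}(\cdot,M_N)^2$. Moving $z$ straight to its nearest point in $Q_N$ does not increase $F_N$. So we may replace each offset by its intersection with $Q_N$.

The *profile* of $z\in Q_N$ is the function
$$v_N(z)(g)=\frac1N\min_{x\in\pi^{-1}(g)}|z-SW_N(x)|^2\in[0,1].$$
The map $v_N:Q_N\to\ell^\infty(G)$ is continuous, and $F_N(z)/N=\inf_Gv_N(z)$. Let $K_N=v_N(Q_N)$. Let $Uv=v\circ R$, a linear isometry of $\ell^\infty(G)$.

Given $L$, put $J=\lfloor N/L\rfloor$. Cut $z$ into blocks $z^0,\dots,z^{J-1}\in Q_L$ and fewer than $L$ leftover coordinates, and set
$$u_L(z)=\frac1J\sum_{j<J}U^{jL}v_L(z^j).$$

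► **Lemma 13.** *Let $\varepsilon>0$.*

1. *For every large $L$ and all $N\ge4L/\varepsilon$, we have $\|v_N-u_L\|\le\varepsilon$ on $Q_N$.*
2. *There is $\delta>0$ such that, for large $N$, we have $|v(g)-v(g')|\le\varepsilon$ whenever $v\in K_N$ and $d(g,g')<\delta$.*
3. *For every large $L$ and all $k\in\mathbb Z$, each point of $U^kK_L$ is within $\varepsilon$ of $K_L$.*

**Proof.** Discarding the leftover coordinates changes a mean squared distance by at most $L/N$. A point of phase $g$ has phase $R^{jL}g$ at time $jL$, so
$$v_N(z)(g)\ge u_L(z)(g)-L/N .$$

Since $f$ is bounded and uniformly continuous, Assumption 1 provides $\delta$ and $L_0$ for which gluing changes the values of $f$ by less than $\varepsilon/4$ on average. Let $d(g,g')<\delta$. For each $j$, choose $x_j$ of phase $R^{jL}g'$ that is optimal for $z^j$, and glue these points over $g$. This gives
$$v_N(z)(g)\le u_L(z)(g')+\varepsilon/2+L/N .$$
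The two inequalities prove parts 1 and 2.

For part 3, note that $T$ maps $\pi^{-1}(g)$ onto $\pi^{-1}(Rg)$. Given $z\in Q_L$ and $0\le k\le L$, form $z'$ by putting $k$ zeros in front of $z$ and deleting its last $k$ entries. The sums $|z'-SW_L(x)|^2$ and $|z-SW_L(T^kx)|^2$ share $L-k$ terms. Hence
$$\|v_L(z')-U^kv_L(z)\|\le k/L.$$

Take $\delta$ from part 2 for $\varepsilon/2$. The closure of the powers of $R$ is a compact group, in which the nonnegative powers are dense. So there is $k_0$ such that every $R^k$ is uniformly within $\delta$ of some $R^{k'}$ with $0\le k'\le k_0$. Part 3 follows for large $L\ge2k_0/\varepsilon$. ◀

► **Lemma 14.** *The sets $K_N$ converge in Hausdorff distance to a compact convex set $K\subset C(G)$ with $UK=K$. For every $\varepsilon>0$ and all large $N$, there are continuous maps $P:Q_N\to K$ and $S:K\to Q_N$ with*
$$\|P(z)-v_N(z)\|\le\varepsilon,\qquad\|v_N(S(v))-v\|\le\varepsilon .$$

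**Proof.** Fix a large $L$ as in Lemma 13. Let $a_1,\dots,a_k\in K_L$ be an $\varepsilon$-net of $K_L$, and let $H$ be its convex hull. By parts 1 and 3 of that lemma, $K_N$ lies within $3\varepsilon$ of $H$ for large $N$.

By part 3, we can also choose $y^{j,i}\in Q_L$ with $\|U^{jL}v_L(y^{j,i})-a_i\|\le\varepsilon$. Given a probability vector $\lambda$, divide $[0,J]$ into consecutive intervals of lengths $\lambda_1J,\dots,\lambda_kJ$. Let $\theta_{j,i}$ be the length of the intersection of the $i$-th interval with $[j,j+1]$.

Let $y(\lambda)\in Q_N$ have $j$-th block $\sum_i\theta_{j,i}y^{j,i}$ and zero leftover. This point depends continuously on $\lambda$. For all but at most $k$ blocks, a single $\theta_{j,i}$ equals $1$. Therefore, for large $N$,
$$\Big\|v_N(y(\lambda))-\sum_i\lambda_ia_i\Big\|\le2\varepsilon+k/J\le3\varepsilon .$$

Thus $d_H(K_N,H)\le3\varepsilon$ for all large $N$. As $\varepsilon$ is arbitrary, the $K_N$ form a Cauchy sequence. Their limit $K$ is compact, and it is convex because it is a limit of convex sets. Parts 2 and 3 of Lemma 13 give $K\subset C(G)$ and $UK=K$.

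Since $d_H(K,H)\le3\varepsilon$, near each $v\in K$ a constant $\lambda$ satisfies $\|\sum_i\lambda_ia_i-v\|<4\varepsilon$. This condition is convex in $\lambda$, so a partition of unity gives a continuous choice $\lambda(v)$. Then $S(v)=y(\lambda(v))$ has error at most $7\varepsilon$. In the same way, once $d_H(K_N,K)<\varepsilon$, a partition of unity on $Q_N$ gives $P$. Finally, replace $\varepsilon$ by $\varepsilon/7$. ◀

**Proof of Theorem 5.** We show that $(Q_N,F_N/N)$ is approximately homotopy equivalent to $(K,\min_G)$.

Fix $\varepsilon$. Choose $L$ so large that Lemma 13(1) applies and Lemma 14 gives maps $P:Q_L\to K$ and $S:K\to Q_L$. Let $N\ge4L/\varepsilon$ be so large that $1/J\le\varepsilon$.

For $z\in Q_N$, put
$$w_j(z)=U^{jL}P(z^j)\in K,\qquad\Theta(z)=\frac1J\sum_jw_j(z)\in K .$$
For $w\in K^J$, let $Y(w)\in Q_N$ have blocks $S(U^{-jL}w_j)$ and zero leftover. Put $\Psi(v)=Y(v,\dots,v)$. The two lemmas give
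$$\|v_N(z)-\Theta(z)\|\le2\varepsilon,\qquad\Big\|v_N(Y(w))-\frac1J\sum_jw_j\Big\|\le2\varepsilon .\tag{1}$$
Hence $\|\Theta\Psi(v)-v\|\le4\varepsilon$, and a straight line in $K$ joins $\Theta\Psi$ to the identity.

We join the identity of $Q_N$ to $\Psi\Theta$ in two stages.

First move the blocks linearly from $z^j$ to $S(P(z^j))$, one block at a time, and then move the leftover to zero. Both before and after its move, block $j$ contributes to $u_L$ a term within $\varepsilon$ of $w_j(z)$. At most one block is moving at any moment. So the profile stays within $2\varepsilon+1/J\le3\varepsilon$ of $\Theta(z)$. This stage ends at $Y(w(z))$.

Next follow the path $Y\big(((1-t)w_j(z)+t\Theta(z))_j\big)$ for $0\le t\le1$. The mean of the arguments is always $\Theta(z)$. By (1), the profile stays within $2\varepsilon$ of $\Theta(z)$.

Throughout both stages, the profile is within $5\varepsilon$ of $v_N(z)$. Taking the infimum over $G$ is 1-Lipschitz. So $\Theta$ and $\Psi$ induce a $3\varepsilon$-interleaving, in every degree, between the sublevel sets of $F_N/N$ on $Q_N$ and those of $\min_G$ on $K$. In terms of radii, this is a $\sqrt{3\varepsilon}$-interleaving.

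Since $K_N\to K$, we have
$$\operatorname{rad}_N(\sigma)^2/N=\min_{v\in K_N}\max_{g\in\sigma}v(g)\ \longrightarrow\ \min_{v\in K}\max_{g\in\sigma}v(g).$$
The relatively open convex sets $\{v\in K:v(g)<r^2\}$, for $g\in G$, cover $\{\min_Gv<r^2\}$, and their nerve is $\mathcal C(r)$. By the nerve theorem, the homology of $\mathcal C$ is $\sqrt{3\varepsilon}$-interleaved with that of the offsets of $M_N/\sqrt N$.

As $\varepsilon$ is arbitrary, every map of this module between different radii factors through a map of finite rank. The module is therefore q-tame, and stability completes the proof. ◀

### B.2 Proof of Theorem 6

Every vertex has $\operatorname{rad}(\{g\})=0$. If $G$ is a point, then so is $\mathcal C(r)$ for every $r>0$. For the second statement, we compare $\operatorname{rad}$ with the diameter in $G$.

*Small diameter implies small radius.* For each $g$, some $v\in K$ has $v(g)=0$. The compact set $K\subset C(G)$ is equicontinuous. So $\operatorname{rad}(\sigma)\to0$ uniformly as $\operatorname{diam}\sigma\to0$.

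*Small radius implies small diameter.* Let $\delta>0$. By observability and compactness, there are $m$ and $c>0$ such that $d(\pi x,\pi y)\ge\delta$ implies $|SW_m(x)-SW_m(y)|^2\ge c$. Since $R$ is an isometry, the hypothesis persists along orbits. Hence
$$|SW_N(x)-SW_N(y)|^2\ge c\lfloor N/m\rfloor.$$
So $\operatorname{diam}\sigma\ge\delta$ implies $\operatorname{rad}(\sigma)\ge\frac12\sqrt{c/m}$.

Give $G$ a Riemannian metric, and let $\mathcal N(\delta)$ be the nerve of all its open $\delta$-balls. For small $\delta$, these nerves have the homology of $G$, and the inclusions between them induce isomorphisms. By the two implications, for every small $r$ and every sufficiently small $r'>0$, there are small $\delta_1,\delta_2,\delta_3$ with
$$\mathcal N(\delta_3)\subset\mathcal C(r')\subset\mathcal N(\delta_2)\subset\mathcal C(r)\subset\mathcal N(\delta_1).$$

The rank of $\tilde H_k(\mathcal C(r'))\to\tilde H_k(\mathcal C(r))$ is therefore exactly $\dim\tilde H_k(G)$. Letting $r'\to0$, and then $r\to0$, counts the bars born at zero. ◀

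### B.3 Proof of Remark 7

Here $f(T^ix)=\cos2\pi(\theta+i\omega+\alpha i(i-1)/2)$. Weyl's estimate for quadratic exponential sums is uniform in the lower coefficients. It gives, uniformly in $x$ and $x'$,
$$\frac1N|SW_N(x)-SW_N(x')|^2=1-\frac1N\sum_{i<N}\cos2\pi\big(\theta-\theta'+i(\omega-\omega')\big)+o(1).$$
If this quantity is small, then $N\operatorname{dist}(\omega-\omega',\mathbb Z)$ is small, and then so is $\operatorname{dist}(\theta-\theta',\mathbb Z)$.

Thus, for some $t>0$ and all large $N$, windows at distance less than $2t\sqrt N$ come from points at distance less than $1/10$. A partition of unity and local averaging on the torus now define a map $M_N^{t\sqrt N}\to X$ whose composition with $SW_N$ is homotopic to the identity. So $H_1(X)$ injects into the homology of every offset of radius at most $t\sqrt N$. ◀

## C Proofs for Section 4.2

We keep the normalization $0\le f\le1$ and the notation $F_N$ and $Q_N$.

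### C.1 Proof of Theorem 8(1)

Fix $x_*\in X$. Contract $Q_N$ to $SW_N(x_*)$ by moving the coordinates linearly, one at a time, from left to right.

Let $SW_N(x)$ be a nearest point of $M_N$ to $z\in Q_N$, and consider a moment at which coordinate $k$ is moving. By (H3), some orbit follows $x_*$ within $\delta_0$ on $[0,k-\ell]$ and follows $x$ within $\delta_0$ on $[k,N-1]$. By (E1), its window has squared distance at most $F_N(z)+C$ from the moving point, where $C=\ell+3\omega(\delta_0)$.

So the inclusion $\{F_N<s\}\subset\{F_N<s+C\}$ is null-homotopic for every $s>0$. This proves the claim. ◀

### C.2 Proof of Theorem 8(2)

By part 1, every bar longer than $\varepsilon$ is born before $C/(2\varepsilon)$. Choose $\delta\le\delta_0$ with $\omega(\delta)\le\varepsilon/4$, and let $E$ be a maximal $(N,\delta)$-separated set. By (E1), $d_H(SW_N(E),M_N)\le\varepsilon/4$.

By stability, $\nu_k(M_N,\varepsilon)$ is at most the number of degree $k$ bars of $SW_N(E)$ born before $r_0=C/(2\varepsilon)+\varepsilon$. That number is at most the number of $k$-simplices in the Čech complex of $SW_N(E)$ at radius $r_0$.

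Fix $x\in E$, and a cover of $X$ by $q$ sets of diameter at most $\delta$. By (E2), each neighbour $y$ of $x$ in this complex is $\delta/2$-close to $x$ at all but at most $B$ times in the window, where $B$ does not depend on $N$. Record these times, and at each of them a member of the cover containing $T^iy$.

Two neighbours with the same record are $\delta$-close throughout the window, so they coincide. Hence the complex has at most $|E|(1+Nq)^{Bk}$ simplices of dimension $k$. Now apply (H4). ◀

### C.3 Proof of Theorem 8(3)

Let $(p,q)$ be an isolated closest pair, so that $D(p,q)=2\rho$. Choose disjoint closed balls $B_p$ and $B_q$ in $X$, centred at $p$ and $q$, such that $B_p\times B_q$ contains no other closest pair.

Put $\delta=\delta_0/(8C_0)$, and take $m$ and $c$ from (E2) for this $\delta$. Let $\beta=\min(c/12,\rho^2/10)$. Choose $L_0$ with
$$|\hat p-\hat q|^2_{L_0}>4\rho^2-4\beta,$$
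and put $L_1=L_0+m+1$. By (E2), $d(T^ip,T^iq)\le\delta$ for $|i|\ge L_1$, and this distance tends to zero as $|i|\to\infty$.

► **Lemma 15.** *There is $\eta\in(0,\beta)$ such that the following holds for all large $L$. Suppose that $u\in\mathbb R^{[-L,L]}$, $x\in B_p$, $y\in B_q$ and $w\in X$, and that $|u-\hat x|_L^2$, $|u-\hat y|_L^2$ and $|u-\hat w|_L^2$ are all at most $\rho^2+2\eta$. Then:*

*(a) $w\in B_p\cup B_q$;*

*(b) $|u-\hat w|_{L_0}^2>\rho^2-\beta$;*

*(c) $d(T^{\pm L_1}w,T^{\pm L_1}p)<2\delta$.*

**Proof.** Otherwise there are counterexamples with $\eta\to0$ and $L\to\infty$. Pass to a subsequence along which $x,y,w$ converge and $u$ converges coordinatewise. In the limit, $\hat x,\hat y,\hat w$ are all at $\ell^2(\mathbb Z)$-distance at most $\rho$ from $u$.

Any two distinct points among $x,y,w$ have $D\ge2\rho$. By the parallelogram law, they form a closest pair with midpoint $u$. It follows that $(x,y)=(p,q)$, that $u=(\hat p+\hat q)/2$, and that $w\in\{p,q\}$.

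The limit therefore satisfies (b) and (c), and $w$ is interior to $B_p\cup B_q$. These are open conditions, which is a contradiction. ◀

**Step 1: remaining constants.** Choose $\zeta>0$ with $(\sqrt2\rho+\zeta)^2<2\rho^2+\eta/2$. Then also $(\rho+\zeta)^2<\rho^2+\eta/2$.

Choose $\delta_1<\delta/2$, smaller than the radii of $B_p$ and $B_q$, with $5\omega(\delta_1)\le\zeta$. Take $\delta'\le\delta_1$ from (H2) for $\delta_1$.

For $u\in\mathbb R^{[-L,L]}$, let $A(u)$, $A_p(u)$ and $A_q(u)$ be the minima of $|u-\hat w|_L^2$ over $w$ in $X$, $B_p$ and $B_q$ respectively. By compactness, $\min_{B_p\times B_q}|\hat x-\hat y|_L^2$ increases to $4\rho^2$ as $L\to\infty$. We can therefore fix $L\ge L_1$ so large that Lemma 15 applies, that $d(T^ip,T^iq)<\delta'/2$ for $|i|\ge L$, and that
$$A_p+A_q\ge2\rho^2-\eta .\tag{2}$$
None of these constants depends on $N$.

Call $u$ *balanced* if $A_p(u)=A_q(u)\le\rho^2+2\eta$. By Lemma 15(a) and (2),
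$$A(u)=A_p(u)\ge\rho^2-\eta/2\qquad\text{for balanced }u.\tag{3}$$

**Step 2: itineraries.** Let $N$ be large. Index the window by $[-L,n+L]$, where $N=n+2L+1$. For $z\in\mathbb R^N$, let $z'=(z_i)_{|i|\le L}$ and $z''=(z_{n+i})_{|i|\le L}$ be its two end blocks. Put
$$W_s=\{F_N<s\},\qquad W=W_{2\rho^2+\eta},\qquad\Phi(z)=\big((A_p-A_q)(z'),\ (A_p-A_q)(z'')\big).$$
Let $Z$ be the set of $z\in W$ for which both $z'$ and $z''$ are balanced. It is closed in $W$. By (3),
$$F_N\ge2\rho^2-\eta\quad\text{on }Z.\tag{4}$$

Call $x$ a *witness* for $z$ if $|z-\hat x|^2_{[-L,n+L]}<2\rho^2+\eta$. Let $x$ be a witness for $z\in Z$. By (3), each end block contributes at least $\rho^2-\eta/2$ to this sum, so each contributes less than $\rho^2+3\eta/2$. This has three consequences.

First, by (3) the inequalities in the definition of balance are strict on $Z$. So $Z$ is open in $\Phi^{-1}(0)\cap W$.

Second, Lemma 15 applies to $(u,w)=(z',x)$ and to $(z'',T^nx)$. By part (c), $x$ is *pinned*, by which we mean
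$$d(T^{L_1}x,T^{L_1}p)<2\delta,\qquad d(T^{n-L_1}x,T^{-L_1}p)<2\delta .$$

Third, by part (b), the times in $(L_0,n-L_0)$ contribute less than $\eta+2\beta<3\beta$. Two witnesses for $z$ thus have squared distance less than $12\beta\le c$ over those times. By (E2), their orbits are $\delta$-close on $I=[L_1,n-L_1]$.

For pinned points, write $x\sim y$ if their orbits are $\delta_0$-close on $I$. By (H1), they are then within $4C_0\delta=\delta_0/2$ on $I$. Hence $\sim$ is an equivalence relation. We call its classes *itineraries*.

All witnesses for a point $z\in Z$ have the same itinerary. A witness for $z$ is also a witness for all nearby points, so this itinerary is locally constant on $Z$. Thus $Z=\bigsqcup_\gamma Z_\gamma$, indexed by itineraries, where each $Z_\gamma$ is closed in $W$ and open in $\Phi^{-1}(0)\cap W$.

The set $O_\gamma=W\setminus(\Phi^{-1}(0)\setminus Z_\gamma)$ is an open neighbourhood of $Z_\gamma$. Excision defines a linear functional
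$$\deg_\gamma:\ H_2(W,W\setminus Z)\to H_2(W,W\setminus Z_\gamma)\cong H_2(O_\gamma,O_\gamma\setminus Z_\gamma)\xrightarrow{\ \Phi_*\ }H_2(\mathbb R^2,\mathbb R^2\setminus0).$$

**Step 3: squares.** Call $x$ *admissible* if both $x$ and $T^nx$ follow $p$ within $\delta'/2$ at all times $|i|\le L+1$. Such an $x$ is pinned, and $x,T^nx\in B_p$.

Let $e$ be the restriction of $\hat q-\hat p$ to $[-L,L]$, so that $|e|\le2\rho$. For admissible $x$ and $(s,t)\in[0,1]^2$, define $z_x(s,t)$ by adding $se$ to the left end block of the window of $x$, and $te$ to its right end block.

For each corner $(s,t)\in\{0,1\}^2$, modify the orbit of $x$ as follows. If $s=1$, replace it by $T^iq$ for $i\le L$. If $t=1$, replace it by $T^{i-n}q$ for $i\ge n-L$. The result is a $\delta'$-pseudo-orbit, so it is followed within $\delta_1$ by the orbit of some point $x_{st}$.

Apply (E1) on the three pieces of the pseudo-orbit, and to $x$ and $p$ on the two end blocks. This shows that the window of $x_{st}$ is within $5\omega(\delta_1)\le\zeta$ of $z_x(s,t)$. Moreover, $x_{1t}\in B_q$ and $T^nx_{s1}\in B_q$, and the orbit of $x_{st}$ is $2\delta$-close to that of $x$ on $I$.

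Each point of the square $z_x$ is within $\sqrt2\rho$ of a corner, and each point of its boundary is within $\rho$ of a corner. Hence
$$z_x([0,1]^2)\subset W_{2\rho^2+\eta/2},\qquad z_x(\partial[0,1]^2)\subset W_{\rho^2+\eta/2}.\tag{5}$$
Every point of the square has some $x_{st}$ as a witness. So the square meets $Z$ only in $Z_{[x]}$, where $[x]$ is the itinerary of $x$.

The left end block of $z_x(s,t)$ depends only on $s$, and it satisfies
$$A_p\le(s|e|)^2,\qquad A_q\le((1-s)|e|+\zeta)^2 .$$
Thus $\min(A_p,A_q)\le(\rho+\zeta)^2$, and the block is balanced whenever $A_p=A_q$. By (2), the difference $A_p-A_q$ is negative at $s=0$ and positive at $s=1$. The same statements hold for the right end block and $t$.

It follows that $\Phi\circ z_x$ has degree one, and that all zeros of $\Phi$ on the square lie in $Z_{[x]}$. In particular, the square lies in $O_{[x]}$. We conclude that
$$\deg_\gamma(z_x)=\begin{cases}1,&\gamma=[x],\\0,&\gamma\ne[x].\end{cases}\tag{6}$$

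**Step 4: counting.** Let $\ell$ be the gap in (H3) for accuracy $\delta'/2$. Any orbit segment placed on $[L+1+\ell,\ n-L-1-\ell]$ is followed within $\delta'/2$ by an admissible point. Segments that are $3\delta_0$-separated give different itineraries. By (H4), there are at least $c_0e^{Nh_{\rm top}}$ admissible points with distinct itineraries, where $c_0>0$ does not depend on $N$.

Let $V$ be the space of 2-chains spanned by their squares. Consider the four levels
$$s_1=\rho^2+\tfrac\eta2\ <\ s_2=2\rho^2-\eta\ <\ s_3=2\rho^2+\tfrac\eta2\ <\ s_4=2\rho^2+\eta .$$
By (4), (5) and (6), the space $V$ injects into $H_2(W_{s_4},W_{s_2})$.

By (5), the boundary map $V\to H_1(W_{s_2})$ factors through $H_1(W_{s_1})$. A chain in its kernel can be closed up, using a chain in $W_{s_2}$, to a 2-cycle in $W_{s_3}$. Doing so does not change its class in $H_2(W_{s_4},W_{s_2})$. Therefore
$$\dim V\le\operatorname{rank}\big(H_1(W_{s_1})\to H_1(W_{s_2})\big)+\operatorname{rank}\big(H_2(W_{s_3})\to H_2(W_{s_4})\big).$$

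Choose $\varepsilon_0>0$ smaller than both $\sqrt{s_2}-\sqrt{s_1}$ and $\sqrt{s_4}-\sqrt{s_3}$. The right-hand side is then at most $\nu_1(M_N,\varepsilon_0)+\nu_2(M_N,\varepsilon_0)$. ◀

## D Proofs for Section 5

**Proof of Corollary 9.** Apply Theorems 5 and 6 with the clock of Proposition 2(3). The supremum of the lengths of bars changes by at most $2\sup_kd_B$, so it converges. ◀

**Proof of Proposition 10.** By the mass bound, $X$ has an $r/2$-net of size $O(r^{-a})$. A union bound shows that $j$ independent points fail to be $r$-dense with probability $O(r^{-a}e^{-cj(r/2)^a})$. For $r=j^{-3/(4a)}$, this tends to zero.

The map $SW_N$ is $\Lambda^N$-Lipschitz for some $\Lambda>1$. Choose $\kappa$ so that $\Lambda^N\le n^{1/(8a^2)}$ whenever $N\le\kappa\log n$. Then, with probability tending to one,
$$d_H(X_N,M_N)\le n^{-5/(8a)}=o(1/b).$$

A uniformly chosen subsample is itself an independent sample of size $b$. By Markov's inequality, the fraction of subsamples farther than $\Lambda^Nb^{-3/(4a)}$ from $M_N$ tends to zero in probability. This distance tends to zero, and a subsample is no farther from $X_N$ than from $M_N$. So $c_\alpha\to0$ in probability.

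Suppose that $f(X)$ contains an interval of length $l>0$. Looking at the first coordinate shows that any $b$ points are at Hausdorff distance at least $l/(2b)$ from $M_N$. Every subsample is thus at distance at least $l/(2b)-d_H(X_N,M_N)$ from $X_N$. So $c_\alpha\ge d_H(X_N,M_N)$ with probability tending to one, and stability gives the claim. ◀

**Proof of Corollary 11.** By Proposition 10 and stability, $\operatorname{pers}(X_N)/\sqrt N\to p_\infty$ and $c_\alpha\to0$ in probability. This proves part 1.

For the same reasons, with probability tending to one,
$$\nu_k(M_N,\varepsilon_0)\le\nu_k(X_N,\varepsilon)\le\nu_k(M_N,\varepsilon/2)\qquad(k=1,2).$$
Part 2 now follows from Theorem 8. ◀
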